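# Online Stochastic Shortest Path without Observing the Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider loop-free Markov decision processes (MDPs) with an unknown transition function and adversarial losses, in which the learner submits a policy and observes only the total loss of the episode. It is never told which states were visited. Let $X$ be the state space, $A$ the action space, $L$ the episode length and $T$ the number of episodes.

Assuming that every policy reaches every state with probability at least $\alpha>0$, we give an algorithm whose regret is $\tilde O(L^{5/2}|X||A|^{3/2}\alpha^{-3/2}\sqrt T)$ with high probability. It takes $O(|X||A|)$ time per episode and does not need to know $\alpha$.

We also determine the minimax expected regret against an oblivious adversary, for $0\le\alpha\le 1/(8|X|)$ and sufficiently wide layers. Up to factors polynomial in $|X|$, $|A|$ and $\ln T$, it is $\min\{T,\ \sqrt T/\alpha,\ |A|^{L}\sqrt T\}$. This includes $\alpha=0$, where nothing is assumed about the transitions. The strategy that attains the minimax rate is not computationally efficient.

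## 1 Introduction

In the online stochastic shortest path problem, a learner repeatedly crosses a layered MDP whose losses change arbitrarily between episodes. A central question is how little the learner can be told while still competing with the best policy.

Rosenberg and Mansour [1] showed that it needs neither the transition function nor the losses off its own trajectory. If every policy reaches every state with probability at least $\alpha$, their "Bounded Bandit UC-O-REPS" algorithm has regret $\tilde O(L|X|\sqrt{|A|T}/\alpha)$. This algorithm and its successors rely on seeing the trajectory, from which they obtain visit counts, confidence sets and loss estimates.

We remove the trajectory as well. The policy is executed inside a black box, which returns one number per episode. This is called *fully bandit feedback*. For general MDPs it forces regret exponential in $L$, even when the losses are stochastic [2]. We show that the reachability assumption of [1], now known to be unnecessary when trajectories are observed, brings the regret down to a polynomial in this model.

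Our results are as follows.

1. **An efficient algorithm (Theorem 4.1).** If $\alpha>0$, our "Anchored Exp3" algorithm has regret $\mathrm{poly}(|X|,|A|)\,\alpha^{-3/2}\sqrt T$, up to logarithms. The bound holds with high probability against an adaptive adversary. The algorithm estimates no transition or visit probability.

2. **The minimax rate (Theorems 5.1 and 6.1).** For known $\alpha\ge0$ and an oblivious adversary, an inefficient strategy has expected regret $\mathrm{poly}(|X|,|A|)\min\{1/\alpha,|A|^{L}\}\sqrt{T\ln T}$. We match this up to polynomial factors and the trivial cap $T$, for $L\ge3$, $\alpha\le1/(8|X|)$ and layers of equal width greater than $|A|L$.

3. **Reachability by a single policy is not enough (Theorem 6.2).** If only the uniform policy is promised to reach every state, the regret can be $\Omega(T^{2/3})$ for exponentially large $T$.

The main difficulty comes from the changing losses. The total loss reveals the effect of an action only after multiplying it by the probability of reaching its state. That probability is hidden, and it moves whenever the policy moves. We keep it constant by using a fixed *anchor* policy in the early layers, and we replace the anchor when it becomes costly. The key observation is that the adversary can force many replacements only by giving the learner negative regret.

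Section 2 defines the model, and Sections 3 and 4 present and analyze the algorithm. Sections 5 and 6 give the minimax bounds.

### 1.1 Related Work

**Observed trajectories.** Even-Dar, Kakade and Mansour [3] introduced the idea of running one online learner in each state. Neu, György and Szepesvári [4] used it for bandit feedback with known transitions, under the same reachability assumption. For unknown transitions, Jin et al. [5] obtained $\sqrt T$ regret without reachability. The minimax rate $L\sqrt{|X||A|T}$ was recently attained, up to logarithms and lower-order terms, by Li and Tsuchiya [6]; see also Zhang [7]. Under *aggregate* feedback [8, 9, 10], only the total loss is revealed, but the trajectory remains visible.

**Hidden trajectories.** The closest work is that of Zhuo, Gupta and Nagarajan [2], who study fully bandit feedback with stochastic rewards. For layers of width $W$, they give an efficient algorithm with regret roughly $(|A|W)^L\sqrt T$. They also prove a lower bound of roughly $|A|^{L/2}\sqrt T$, which holds already for $W=2$. At $\alpha=0$, our bounds show that the exponential factor is $|A|^L$ for wide layers, for both stochastic and adversarial losses. We know of no earlier polynomial regret bound for fully bandit feedback with adversarial losses and unknown transitions.

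**Techniques we borrow.** Learning from a fixed initial segment of the policy goes back to [11, 12]. Paying for restarts with negative regret is an idea from bandit convex optimization [13]. Theorem 5.1 uses minimax duality and an information argument [14, 15]. The quantity it learns is the pair consisting of the transition function and the comparator, as in the general reduction of Liu, Wei and Zimmert [16]. Our contribution there is Lemma 5.2, which adapts the elimination scheme of [2] and is combined with inverse gap weighting [17]. Our lower bound applies the transition perturbation of [1] to a wide combination lock.

## 2 Problem Formulation

The state space is divided into layers, $X=X_0\cup\dots\cup X_{L-1}$, with $X_0=\{x_0\}$. We omit the terminal state and write $k(x)$ for the layer of $x$. The actions are $A=\{1,\dots,|A|\}$ with $|A|\ge2$, and we set $N=|X||A|$. The transition function $P$ moves from each layer to the next. The learner knows the layers, $A$ and $T$, but not $P$.

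A policy $\pi$ assigns a distribution $\pi(\cdot|x)$ to every state. Let $q^\pi(x)$ be the probability that $\pi$ visits $x$. For a *minimum reachability parameter* $\alpha\in[0,1]$, define
$$\mathcal P_\alpha=\{P:\ q^\pi(x)\ge\alpha\text{ for all }\pi\text{ and }x\}.$$
Thus $\mathcal P_0$ contains all transition functions.

For a loss function $\ell:X\times A\to[0,1]$, the normalized expected loss of $\pi$ is
$$f_{P,\ell}(\pi)=\frac1L\sum_{x,a}q^\pi(x)\pi(a|x)\ell(x,a)\in[0,1].$$

In episode $t$ the adversary chooses $\ell_t$, and the learner simultaneously submits a deterministic policy $\sigma_t:X\to A$, which it may draw at random. A hidden trajectory $(x_k,a_k)_{k<L}$ is generated, and the learner observes only
$$y_t=\frac1L\sum_{k=0}^{L-1}\ell_t(x_k,a_k).$$
An *adaptive* adversary may use the entire past, while an *oblivious* one fixes all losses in advance. With $f_t=f_{P,\ell_t}$, the regret in the original units is
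$$R_T=L\Big(\sum_{t=1}^Tf_t(\sigma_t)-\min_\pi\sum_{t=1}^Tf_t(\pi)\Big).$$
The minimum is attained by a deterministic policy.

Fix $f=f_{P,\ell}$. Let $Q^\pi$ and $V^\pi$ be the usual value functions for the loss $\ell/L$, and let $G^\pi(x,a)=Q^\pi(x,a)-V^\pi(x)\in[-1,1]$. Write $\nu^{x\to a}$ for the policy $\nu$ modified to play $a$ at $x$. We use three standard identities, proved in Appendix B.

If $\sigma\sim\pi$, meaning that the actions $\sigma(x)\sim\pi(\cdot|x)$ are drawn independently, then
$$\mathbb E f(\sigma)=f(\pi).\tag{1}$$
For any two policies,
$$f(\nu)-f(\pi)=\sum_{x,a}q^\nu(x)\nu(a|x)G^\pi(x,a).\tag{2}$$
If $\nu$ agrees with a policy $u$ before layer $k(x)$ and with $\pi$ after it, then
$$f(\nu^{x\to a})-\sum_b\pi(b|x)f(\nu^{x\to b})=q^u(x)G^\pi(x,a).\tag{3}$$

## 3 The Algorithm

By (2), it suffices to keep $\sum_tG_t^{\pi_t}(x,a)$ from becoming very negative at any pair $(x,a)$. By (3), feedback from $\pi_t$ itself estimates only $q^{\pi_t}(x)G^{\pi_t}_t(x,a)$. A bound on the sum with these varying weights does not bound the unweighted sum.

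Following a fixed policy $u$ before layer $k(x)$ makes the weight constant. However, each such episode may add constant regret, and balancing this cost leads to $T^{2/3}$. "Anchored Exp3" therefore measures the cost of $u$ and changes $u$ when the cost grows too large.

Every state $x$ holds:

- an anchor action $u(x)$;
- a counter $C(x)$;
- a copy $\mathcal E_x$ of the anytime bandit algorithm Exp3-IX [18].

The current distributions of these copies form a policy $\pi_t$.

Time is divided into *stages* $j=1,2,\dots$, and each stage into *epochs*. Stage $j$ starts with $u\equiv1$ and $C\equiv0$, and uses the parameters
$$\varepsilon_j=\frac{4^{-j}}N,\qquad p_j=\frac{\varepsilon_j}{2L},\qquad\theta_j=32^j\theta_0,\qquad\text{where }\theta_0=LN\sqrt{2|A|LT}.$$
These satisfy
$$\frac1{p_j}\le8^{-j}\theta_j,\qquad\sqrt{\frac{|A|NT}{p_j}}=\frac{16^{-j}\theta_j}{L}.\tag{4}$$

**Episodes.** The algorithm draws $\sigma_t\sim\pi_t$. With probability $1-\varepsilon_j$ it submits $\sigma_t$ and updates nothing. Otherwise the episode is a *probe*:

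1. Draw a uniform layer $k$ and independent uniform signs $b_t(x)$ for $x\in X_k$.
2. Overwrite $\sigma_t(x)$ by $u(x)$ at all states before layer $k$, and at the states of layer $k$ with sign $+1$. Submit $\sigma_t$.
3. For every $x\in X_k$, add $c_t(x)=b_t(x)y_t/p_j$ to $C(x)$. If $b_t(x)=-1$, also update $\mathcal E_x$ with action $\sigma_t(x)$ and loss $y_t$.

We set $c_t(x)=0$ when the layer of $x$ is not probed.

**Epochs and stages.** An epoch ends when some counter is at least $\theta_j$. All copies of Exp3-IX are then restarted. If one of the states whose counter reached $\theta_j$ has $u(x)=|A|$, the stage is *completed* and the next stage begins. Otherwise each of these states increases $u(x)$ by one and resets its counter. The other counters keep their values.

The anchor is constant within an epoch, and a stage has at most $N$ epochs. Pseudo-code appears in Appendix A.

## 4 Analysis of the Algorithm

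**Theorem 4.1.** *Let $P\in\mathcal P_\alpha$ with $\alpha>0$, and let $\delta\in(0,1)$. Against any adaptive adversary, with probability at least $1-\delta$, "Anchored Exp3" has regret*
$$R_T=O\Big(\frac{L^{5/2}|X||A|^{3/2}}{\alpha^{3/2}}\sqrt T\,\ln^{9/4}\frac{NT}\delta\Big).$$
*The algorithm uses neither $\alpha$ nor $\delta$, and performs $O(N)$ arithmetic operations per episode.*

Let $u_t$ be the anchor in episode $t$, and let $\mathbb E_t$ denote expectation given the past and $\ell_t$. Define
$$g_t(x,a)=q^{u_t}(x)\,G_t^{\pi_t}(x,a).$$
The first lemma shows that the counters estimate exactly the quantities that determine the cost of probing.

**Lemma 4.2.** *In stage $j$ we have $\mathbb E_tc_t(x)=g_t(x,u_t(x))$, and*
$$\mathbb E_tf_t(\sigma_t)=f_t(\pi_t)+\varepsilon_j\sum_x\omega_x\,g_t(x,u_t(x)),\qquad\omega_x=\frac{L-k(x)-1/2}{L}\in(0,1).$$

*Proof.* Given a probe of layer $k$, we have $\sigma_t\sim\nu_k$. Here $\nu_k$ equals $u_t$ before layer $k$, the equal mixture of $u_t$ and $\pi_t$ on layer $k$, and $\pi_t$ afterwards.

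For $x\in X_k$, each value of $b_t(x)$ occurs together with a probe of layer $k$ with probability $p_j$. By (1) and (3),
$$\mathbb E_tc_t(x)=f_t(\nu_k^{x\to u_t(x)})-\sum_b\pi_t(b|x)f_t(\nu_k^{x\to b})=g_t(x,u_t(x)).$$
Since $\sum_a\pi_t(a|x)G^{\pi_t}_t(x,a)=0$, identity (2) gives
$$f_t(\nu_k)-f_t(\pi_t)=\sum_{x:\,k(x)<k}g_t(x,u_t(x))+\frac12\sum_{x\in X_k}g_t(x,u_t(x)).$$
Averaging over $k$ proves the second claim. ∎

The next lemma collects the probabilistic estimates. It is proved in Appendix C.

**Lemma 4.3.** *There is $\Lambda\ge1$ with $\Lambda=O(\ln^{3/2}(NT/\delta))$ such that the following hold simultaneously with probability at least $1-\delta$.*

*(a) For every stage $j$, every interval $I$ inside it and every $x$,*
$$\Big|\sum_{t\in I}\big(c_t(x)-g_t(x,u_t(x))\big)\Big|\le\Lambda8^{-j}\theta_j.$$

*(b) For every stage $j$, every epoch $I$ of that stage and every $(x,a)$,*
$$\sum_{t\in I}g_t(x,a)\ge-r_I,\qquad\text{where }r_I=\Lambda\sqrt{|A||I|/p_j}.$$

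*(c) $\sum_tf_t(\sigma_t)\le\sum_t\mathbb E_tf_t(\sigma_t)+\Lambda\sqrt T$.*

We now show that a completed stage earns a negative term against every comparator.

**Lemma 4.4.** *Assume the event of Lemma 4.3. For any deterministic policy $\pi^*$, let*
$$D_j=\sum_{t\in\text{stage }j}\big(\mathbb E_tf_t(\sigma_t)-f_t(\pi^*)\big),\qquad B_j=\Big(2\cdot4^{-j}+\frac{2\Lambda}\alpha16^{-j}\Big)\theta_j.$$
*Then $D_j\le B_j$. If stage $j$ is completed, then also*
$$D_j\le B_j-\alpha(1-\Lambda8^{-j})\theta_j.$$

*Proof.* All sums range over stage $j$. By Lemma 4.2, $D_j$ is the cost of probing plus the regret of the policies $\pi_t$.

We first bound the cost of probing. The counter of $x$ starts from zero at most $|A|$ times, and never exceeds $\theta_j+1/p_j\le2\theta_j$. Hence $\sum_tc_t(x)\le2|A|\theta_j$. By Lemma 4.3(a),
$$\varepsilon_j\sum_x\omega_x\sum_tg_t(x,u_t(x))\le\varepsilon_jN(2+\Lambda8^{-j})\theta_j=(2\cdot4^{-j}+\Lambda32^{-j})\theta_j.\tag{5}$$

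Next we bound the regret of the policies $\pi_t$. For an epoch $I$ with anchor $u_I$, define
$$w_I(x)=\frac{q^{\pi^*}(x)}{q^{u_I}(x)},\qquad s_I(x)=r_I+\sum_{t\in I}g_t(x,\pi^*(x)).$$
Reachability gives $w_I(x)\ge\alpha$ and $\sum_xw_I(x)\le L/\alpha$. Lemma 4.3(b) gives $s_I(x)\ge0$. By (2),
$$\sum_t\big(f_t(\pi_t)-f_t(\pi^*)\big)=\sum_{I,x}w_I(x)\big(r_I-s_I(x)\big)\le\frac L\alpha\sum_Ir_I-\alpha\sum_{I,x}s_I(x).\tag{6}$$
There are at most $N$ epochs, so the Cauchy–Schwarz inequality and (4) give
$$\frac L\alpha\sum_Ir_I\le\frac{L\Lambda}\alpha\sqrt{\frac{|A|NT}{p_j}}=\frac\Lambda\alpha16^{-j}\theta_j.$$
Adding (5) and (6), we obtain $D_j\le B_j-\alpha\sum_{I,x}s_I(x)$. This proves the first claim.

Finally, suppose that the stage is completed by a state $z$. Then every action has served as the anchor of $z$ and has been replaced. In particular this holds for $\pi^*(z)$.

Let $I^*$ be the interval in which $u_t(z)=\pi^*(z)$. It is a union of epochs, and during it the counter of $z$ rose from $0$ to at least $\theta_j$. All the $s_I(x)$ are non-negative, so Lemma 4.3(a) gives
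$$\sum_{I,x}s_I(x)\ge\sum_{I\subseteq I^*}s_I(z)\ge\sum_{t\in I^*}g_t(z,u_t(z))\ge(1-\Lambda8^{-j})\theta_j.\qquad∎$$

*Proof of Theorem 4.1.* Assume the event of Lemma 4.3, and let $\pi^*$ be the best policy in hindsight. Let $J$ be the smallest integer with $4^J\ge48\Lambda/\alpha$.

For $j\ge J$ we have $B_j\le3\cdot4^{-j}\theta_j$ and $\Lambda8^{-j}\le1/2$. Therefore
$$B_{j+1}\le24\cdot4^{-j}\theta_j\le\frac{\alpha\theta_j}2\le\alpha(1-\Lambda8^{-j})\theta_j.$$
By Lemma 4.4, every completed stage $j\ge J$ satisfies $D_j\le B_j-B_{j+1}$, and the last stage satisfies $D_j\le B_j$. The bounds for the stages from $J$ onward thus telescope to at most $B_J$. Hence
$$\sum_jD_j\le\sum_{j=1}^JB_j=\theta_0\sum_{j=1}^J\Big(2\cdot8^j+\frac{2\Lambda}\alpha2^j\Big)=O(8^J\theta_0)=O\big((\Lambda/\alpha)^{3/2}\theta_0\big).$$
By Lemma 4.3(c), $R_T\le L\sum_jD_j+L\Lambda\sqrt T$. Substituting $\theta_0$ and $\Lambda$ gives the bound. The running time is immediate from the description. ∎

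## 5 The Minimax Upper Bound

In this section $\alpha\ge0$ is known, and
$$\kappa=\min\{1/\alpha,\ |A|^{L-1}\},\qquad K=9\kappa|X|^2.$$

**Theorem 5.1.** *There is a strategy, not computationally efficient, such that for every $P\in\mathcal P_\alpha$ and every oblivious adversary,*
$$\mathbb ER_T=O\big(L|X|^4|A|^{3/2}\,\kappa\sqrt{T\ln(NT)}\big).$$

Let $\mathcal F$ be the set of functions $f_{P,\ell}$ with $P\in\mathcal P_\alpha$. Let $h$ be an arbitrary real function on deterministic policies, extended to all policies by $h(\nu)=\mathbb E_{\sigma\sim\nu}h(\sigma)$. We think of $h$ as a forecast of the loss. It need not come from an MDP.

The following lemma, proved in Appendix D, gives a short list of tests for the forecast. Whenever some policy is much better than forecast, one of the tests shows that the forecast is wrong.

**Lemma 5.2.** *For every $h$ there is a set $\mathcal S$ of at most $N^2$ policies with the following property. For every $f\in\mathcal F$, some $\nu\in\mathcal S$ satisfies*
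$$h(\nu)-\min f\le K\,|f(\nu)-h(\nu)|.$$

**Lemma 5.3.** *For every $h$ and $\lambda>0$ there is a distribution $\mu$ on deterministic policies such that, for all $f\in\mathcal F$,*
$$\mathbb E_\mu h-\min f\le2N^2\lambda+\frac{K^2}\lambda\,\mathbb E_\mu(f-h)^2.$$

*Proof.* Let $m=\min h$. Select each $\nu\in\mathcal S$ with probability
$$\frac{\lambda}{N^2\lambda+h(\nu)-m}\le \frac1{N^2},$$
and select a minimizer of $h$ with the remaining probability. Let $\mu$ be the law of a deterministic policy drawn from the selected one.

Then $\mathbb E_\mu h\le m+N^2\lambda$, which proves the claim if $m-\min f\le N^2\lambda$.

Otherwise take $\nu$ from Lemma 5.2, and set $d=h(\nu)-\min f$. Since $d\ge N^2\lambda+h(\nu)-m$, the policy $\nu$ is selected with probability at least $\lambda/d$. By (1) and Jensen's inequality,
$$\mathbb E_\mu(f-h)^2\ge\frac\lambda d\big(f(\nu)-h(\nu)\big)^2\ge\frac{\lambda d}{K^2}\ge\frac{\lambda(m-\min f)}{K^2}.\qquad∎$$

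*Proof of Theorem 5.1.* We first make the set of transition functions finite. Divide the cube of transition probabilities into cells of side $1/(|X|LT^2)$. Choose one element of $\mathcal P_\alpha$ from each cell that meets it, and call the resulting set $\mathcal N$.

For two transition functions in the same cell, an episode can be coupled so that the trajectories differ with probability at most $1/T^2$. Their functions $f_t$ then differ by at most $1/T^2$, and the full interactions differ with probability at most $1/T$. So the expected regrets of any strategy differ by at most $3L$, and we may assume that $P\in\mathcal N$.

Let the learner replace $y_t$ by a bit $Z_t\sim\mathrm{Bernoulli}(y_t)$. It now has finitely many deterministic strategies. By the minimax theorem, it suffices to bound the Bayesian regret for each finitely supported prior on $(P,\ell_1,\dots,\ell_T)$.

Fix such a prior. Let $\pi^*$ be a best deterministic policy in hindsight, and let $\phi=(P,\pi^*)$. The entropy of $\phi$ is at most
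$$\Gamma=\ln\big(|\mathcal N||A|^{|X|}\big)=O\big(|X|^2|A|\ln(NT)\big).$$
Given the history $\mathcal H_t=(\sigma_s,Z_s)_{s<t}$, define
$$f_t^\phi=\mathbb E[f_t\mid\phi,\mathcal H_t],\qquad h_t=\mathbb E[f_t\mid\mathcal H_t].$$
Since $\phi$ determines $P$ and $f_{P,\ell}$ is linear in $\ell$, we have $f_t^\phi\in\mathcal F$.

The learner draws $\sigma_t$ from the distribution that Lemma 5.3 assigns to $h_t$. Then $\mathbb Ef_t(\sigma_t)=\mathbb Eh_t(\sigma_t)$, while $\mathbb Ef_t(\pi^*)=\mathbb Ef_t^\phi(\pi^*)\ge\mathbb E\min f_t^\phi$. Hence
$$\mathbb E\big[f_t(\sigma_t)-f_t(\pi^*)\big]\le2N^2\lambda+\frac{K^2}\lambda\mathbb E\big(f_t^\phi(\sigma_t)-h_t(\sigma_t)\big)^2.$$

The bit $Z_t$ has mean $h_t(\sigma_t)$ given $(\mathcal H_t,\sigma_t)$, and mean $f_t^\phi(\sigma_t)$ when $\phi$ is also given. By Pinsker's inequality, the last expectation is at most half the mutual information $I(\phi;Z_t\mid\mathcal H_t,\sigma_t)$. By the chain rule, these mutual informations sum to at most $\Gamma$.

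The Bayesian regret is therefore at most $L\big(2N^2\lambda T+K^2\Gamma/(2\lambda)\big)$. For the best $\lambda$ this equals $2LKN\sqrt{T\Gamma}$, which is the stated bound. ∎

## 6 Lower Bounds

Throughout this section $L\ge3$, $H=L-2$ and $W\ge|A|L$.

**Theorem 6.1.** *Suppose that each of $X_1,\dots,X_{L-1}$ has $W+1$ states, and that $0\le\alpha\le1/(8|X|)$. For every algorithm there are $P\in\mathcal P_\alpha$ and i.i.d. loss functions such that*
$$\mathbb ER_T\ge\frac1{256}\min\Big\{T,\ \frac{\sqrt T}{\alpha|X|},\ |A|^{L-2}\sqrt T\Big\}.$$

By averaging, the same bound holds for some fixed loss sequence. Together with Theorem 5.1 and $R_T\le LT$, this shows that the minimax regret on these state spaces is $\min\{T,\kappa\sqrt T\}$, up to factors polynomial in $|X|$, $|A|$ and $\ln T$.

*Proof.* We start from a wide combination lock. Each layer after the first has $W$ *live* states and one *dead* state. A key $\tau$ assigns an independent uniform action to every live state of layers $1,\dots,H$. The transitions are as follows.

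- From $x_0$, every action leads to a uniform live state.
- From a live state $x$, the action $\tau(x)$ leads to a uniform live state, and all other actions lead to the dead state.
- From a dead state, every action leads to the next dead state.

Let $\beta_k(\sigma)$ be the fraction of live states of layer $k$ at which $\sigma$ agrees with $\tau$. The policy $\sigma$ ends in a live state with probability $\beta(\sigma)=\prod_{k=1}^H\beta_k(\sigma)$.

For fixed $\sigma$, the variables $W\beta_k(\sigma)$ are independent and $\mathrm{Binomial}(W,1/|A|)$. Averaging over the key,
$$\mathbb E_\tau\beta(\sigma)=|A|^{-H}\le\frac12,\qquad\mathbb E_\tau\beta(\sigma)^2=|A|^{-2H}\Big(1+\frac{|A|-1}W\Big)^H\le e|A|^{-2H}.\tag{7}$$
The second estimate is where the width is needed. With a single live state per layer, the second moment would be $|A|^{-H}$.

Now perturb the lock as in [1]. With probability $\rho=\alpha(W+1)$, each transition is replaced by a move to a uniform state of the next layer. The resulting transition function belongs to $\mathcal P_\alpha$.

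Let $s_\tau(\sigma)$ be the new probability of ending in a live state. Then $|s_\tau(\sigma)-\beta(\sigma)|\le(L-1)\rho\le\alpha|X|$. With $\chi=\max\{|A|^{-H},\alpha|X|\}$, the estimates (7) give
$$\mathbb E_\tau s_\tau(\sigma)\le\frac58,\qquad\mathbb E_\tau s_\tau(\sigma)^2\le8\chi^2.$$
A policy that follows the key has $s_\tau\ge7/8$.

All losses are zero outside the last layer. In the last layer they are Bernoulli, independently across episodes, with mean $1/2-\Delta$ at live states and $1/2$ at the dead state. We take
$$\Delta=\min\Big\{\frac14,\ \frac1{32\chi\sqrt T}\Big\}.$$
The observed total loss is then Bernoulli with mean $1/2-\Delta s_\tau(\sigma_t)$.

Let $\mathbb P_\tau$ be the law of the submitted policies and observations. Let $\mathbb P_0$ be this law when $\Delta=0$, which does not depend on $\tau$. For $0\le d\le1/4$ we have
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12-d)\big)=-\tfrac12\ln(1-4d^2)\le4d^2.$$
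The chain rule gives
$$\mathbb E_\tau\mathrm{KL}(\mathbb P_0\|\mathbb P_\tau)\le4\Delta^2\sum_t\mathbb E_{\mathbb P_0}\mathbb E_\tau s_\tau(\sigma_t)^2\le32\Delta^2\chi^2T.\tag{8}$$
By the Pinsker and Jensen inequalities, the average total variation distance between $\mathbb P_0$ and $\mathbb P_\tau$ is at most $4\Delta\chi\sqrt T\le1/8$.

Consequently, the expectation of $\frac1T\sum_ts_\tau(\sigma_t)$ under $\mathbb P_\tau$ is at most $5/8+1/8$ on average over $\tau$. For some key, the expected regret against the policy that follows it is at least $\Delta T(7/8-6/8)=\Delta T/8$. ∎

The next theorem shows that the phrase "every policy" in the reachability assumption cannot be replaced by "the uniform policy".

**Theorem 6.2.** *Suppose that each of $X_1,\dots,X_{L-1}$ has $W+2$ states, and that $T\le|A|^{6(L-2)}$. For every algorithm there is an instance with i.i.d. losses in which the uniform policy reaches every state with probability at least $1/(9|X|)$, and yet $\mathbb ER_T\ge T^{2/3}/64$.*

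*Proof.* Take the unperturbed lock with the same form of losses, and add a *feeder* state to each of $X_1,\dots,X_{L-1}$. A feeder moves to a uniform state of the next layer with probability $1/L$, and otherwise to the next feeder.

At $x_0$, action $1$ enters the lock with loss $0$. All other actions have loss $1$ and move like a feeder. The uniform policy reaches every state with probability at least
$$\frac12\Big(1-\frac1L\Big)^{L-2}\frac1{L(W+2)}\ge\frac1{9|X|}.$$

Let $n$ be the expected number of episodes with $\sigma_t(x_0)\ne1$ when $\Delta=0$. If $n>T^{2/3}$, that instance already proves the claim.

Otherwise take $\Delta=T^{-1/3}/16$. Use $s_\tau\le1$ in the episodes with $\sigma_t(x_0)\neq1$, and (7) in the others. The computation (8) becomes
$$\mathbb E_\tau\mathrm{KL}(\mathbb P_0\|\mathbb P_\tau)\le4\Delta^2\big(n+eT|A|^{-2H}\big)\le16\Delta^2T^{2/3}=\frac1{16}.$$
The average total variation distance is therefore at most $1/4$.

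Compare with the policy that enters the lock and follows the key. Each episode has expected regret at least $\Delta(1-\beta(\sigma_t))$, whichever action it takes at $x_0$. By (7), the average regret is at least $\Delta T(1-1/2-1/4)=T^{2/3}/64$. ∎

## 7 Conclusions and Future Work

Under the reachability assumption of [1], one number per episode suffices for efficient learning with adversarial losses and unknown transitions. When the trajectory is hidden and $\alpha\ge|A|^{-L}$, the rate $\sqrt T/\alpha$ is the worst-case optimum, up to polynomial factors and the cap $T$.

Three questions remain open.

1. Our efficient algorithm pays $\alpha^{-3/2}$, and we do not know whether $1/\alpha$ is attainable in polynomial time.
2. For $\alpha=0$ and adversarial losses, we have no efficient algorithm matching Theorem 5.1.
3. The polynomial factors in our upper and lower bounds do not match.

## A pseudo-code for "Anchored Exp3"

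```
Algorithm 1  Anchored Exp3

Parameters: layered state space X, action space A, time horizon T.
            The values ε_j, p_j, θ_j are defined in Section 3.

Initialization:
  j ← 1
  for every x: u(x) ← 1, C(x) ← 0, create a copy E_x of Exp3-IX

for t = 1 to T do
  let π_t(·|x) be the distribution of E_x, and draw σ_t ~ π_t
  with probability ε_j, make the episode a probe:
    draw k uniformly from {0,…,L−1}
    draw independent uniform signs b_t(x) for x in X_k
    σ_t(x) ← u(x) whenever k(x) < k, or k(x) = k and b_t(x) = +1
  submit σ_t and observe y_t
  if the episode is a probe then
    for every x in X_k do
      C(x) ← C(x) + b_t(x) y_t / p_j
      if b_t(x) = −1 then update E_x with action σ_t(x) and loss y_t
    F ← {x : C(x) ≥ θ_j}
    if F is not empty then
      end the epoch: restart E_x for every x in X
      if u(z) = |A| for some z in F then
        complete the stage: j ← j+1, and u(x) ← 1, C(x) ← 0 for every x
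      else
        advance the anchor: u(z) ← u(z)+1, C(z) ← 0 for every z in F
```

## B general claims about policies

**Lemma B.1.** *Identities (1), (2) and (3) hold.*

*Proof.* No state is visited twice in an episode. Drawing all actions in advance therefore leaves the law of the trajectory unchanged, which gives (1).

Identity (2) is the performance difference lemma of [11]. Along a trajectory of $\nu$, the quantity $G^\pi(x_k,a_k)$ is the conditional expectation of
$$\ell(x_k,a_k)/L+V^\pi(x_{k+1})-V^\pi(x_k),$$
where $V^\pi=0$ at termination. Summing over $k$ and taking expectations gives $f(\nu)-V^\pi(x_0)=f(\nu)-f(\pi)$.

For (3), the action at $x$ affects only trajectories that pass through $x$. These have probability $q^u(x)$, and their remaining loss after action $a$ has mean $Q^\pi(x,a)$. Thus $f(\nu^{x\to a})$ equals $q^u(x)Q^\pi(x,a)$ plus a term that does not depend on $a$. ∎

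## C proof of Lemma 4.3

We use two published results.

- **Freedman's inequality [19].** If $Z_t$ is adapted, $|Z_t|\le M$ and $\sum_t\mathbb E_tZ_t^2\le v$, then $|\sum_t(Z_t-\mathbb E_tZ_t)|\le\sqrt{2v\iota}+2M\iota$ with probability at least $1-2e^{-\iota}$.
- **Exp3-IX [18, Theorem 1].** Run the anytime version against an adaptive adversary with losses in $[0,1]$. For each fixed $n$, its realized regret after $n$ rounds is $O(\sqrt{|A|n}\,\ln(2|A|/\delta'))$ with probability at least $1-\delta'$.

We apply the first result to every fixed interval and every fixed $j\le T$, after multiplying the variables by the predictable indicator that episode $t$ belongs to stage $j$. We apply the second to every state, every possible starting episode and every $n\le T$. A copy that has been restarted is continued with zero losses for this purpose.

There are polynomially many such events in $N$ and $T$. With $\iota=O(\ln(NT/\delta))$, they all hold with probability at least $1-\delta$. Write $p=p_j$.

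**Part (a).** We have $|c_t(x)|\le1/p$ and $\mathbb E_tc_t(x)^2\le2/p$. By Lemma 4.2 and Freedman's inequality, the deviation is $O(\iota)(\sqrt{T/p}+1/p)$. By (4), this is $O(\iota)8^{-j}\theta_j$.

**Part (b).** If $p|I|\le1$ then $r_I\ge|I|$, and the claim follows from $|g_t|\le1$. So assume $p|I|>1$.

Generate episode $t$ by drawing a next state for every state-action pair in advance. Let $y_t^{x\to a}$ be the normalized total loss of $\sigma_t^{x\to a}$ under these draws. Let $e_t(x)$ indicate that $\mathcal E_x$ is updated in episode $t$, so that $\mathbb E_te_t(x)=p$.

When $e_t(x)=1$, the vector $(y_t^{x\to a})_{a\in A}$ can be determined before $\sigma_t(x)$ is drawn from $\pi_t(\cdot|x)$. Its entry at $\sigma_t(x)$ is $y_t$. Hence $\mathcal E_x$ faces an ordinary adaptive bandit adversary. Its regret against action $a$ in epoch $I$ is $\sum_{t\in I}\zeta_t$, where
$$\zeta_t=e_t(x)\big(y_t-y_t^{x\to a}\big).$$

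By Freedman's inequality, $\mathcal E_x$ is updated $O(\iota p|I|)$ times in the epoch. The Exp3-IX bound then gives
$$\sum_{t\in I}\zeta_t\le O\big(\iota^{3/2}\sqrt{|A|p|I|}\big).$$

By (1) and (3), as in Lemma 4.2, we have $\mathbb E_t\zeta_t=-p\,g_t(x,a)$. Also $|\zeta_t|\le1$ and $\mathbb E_t\zeta_t^2\le p$. Freedman's inequality yields
$$-p\sum_{t\in I}g_t(x,a)\le\sum_{t\in I}\zeta_t+O\big(\iota\sqrt{p|I|}\big)\le O\big(\iota^{3/2}\sqrt{|A|p|I|}\big).$$
Dividing by $p$ proves (b).

**Part (c).** Apply Freedman's inequality to $f_t(\sigma_t)\in[0,1]$ with $v=T$. ∎

## D proof of Lemma 5.2

We construct $\mathcal S$ from $h$ alone, in rounds. Each state has a non-empty set $A_x$ of *active* actions, initially $A_x=A$.

In a round, let $u$ be the policy that is uniform on each $A_x$. We define a deterministic policy $\hat\pi$ from the last layer backward. For $a\in A_x$, the *test* $\nu_{x,a}$ is the policy that:

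- plays $a$ at $x$;
- follows $u$ at all other states of layers $0,\dots,k(x)$;
- follows $\hat\pi$ in the later layers.

Choose $\hat\pi(x)\in\arg\min_{a\in A_x}h(\nu_{x,a})$, and define
$$\gamma(x,a)=h(\nu_{x,a})-h(\nu_{x,\hat\pi(x)})\ge0.$$

Add all tests of the round to $\mathcal S$. If every $A_x$ is a singleton, stop. Otherwise deactivate one pair $(x,a)$ with $a\ne\hat\pi(x)$ for which $\gamma(x,a)$ is largest, and start a new round. There are at most $N$ rounds with at most $N$ tests each, so $|\mathcal S|\le N^2$.

Now fix $f\in\mathcal F$, and let $\pi^*$ be a deterministic policy that is optimal from every state. Consider the last round in which all actions of $\pi^*$ are active. In that round, let
$$\gamma^*=\max_{x,\,a\in A_x}\gamma(x,a),\qquad\eta=\max_{x,\,a\in A_x}|f(\nu_{x,a})-h(\nu_{x,a})|.$$
By (3), every active pair satisfies
$$\big|q^u(x)G^{\hat\pi}(x,a)-\gamma(x,a)\big|\le2\eta.\tag{9}$$

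Every policy $\nu$ that uses only active actions satisfies $q^\nu(x)\le\kappa q^u(x)$. Indeed, $q^u(x)\ge\alpha$ gives the factor $1/\alpha$. The inequality $\nu(a|x')\le|A|u(a|x')$, applied to the at most $L-1$ steps before $x$, gives the factor $|A|^{L-1}$.

Since $\gamma\ge0$, it follows from (9) that for every such $\nu$ and every $Y\subseteq X$,
$$\sum_{x\in Y}\sum_aq^\nu(x)\nu(a|x)G^{\hat\pi}(x,a)\ge-2\kappa|X|\eta.\tag{10}$$
Taking $\nu=\pi^*$ and $Y=X$, and using (2), we obtain
$$f(\hat\pi)-\min f\le2\kappa|X|\eta.\tag{11}$$

Next we show that
$$\gamma^*\le4\kappa|X|\eta.\tag{12}$$
If this is the final round, then $\gamma^*=0$. Otherwise the round deactivates a pair $(z,a^*)$ with $a^*=\pi^*(z)$ and $\gamma(z,a^*)=\gamma^*$.

Let $\nu=\nu_{z,a^*}$, and let $\nu'$ be the same policy with $\pi^*$ in place of $\hat\pi$ after layer $k(z)$. Then
$$f(\nu)-f(\nu')=\sum_{x\in X_{k(z)}}\sum_aq^u(x)\nu(a|x)\big(Q^{\hat\pi}(x,a)-Q^{\pi^*}(x,a)\big).$$
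Every term is non-negative, by optimality of $\pi^*$. Moreover, $Q^{\pi^*}(z,a^*)=V^{\pi^*}(z)\le V^{\hat\pi}(z)$. Keeping only the term of $z$ therefore gives
$$q^u(z)G^{\hat\pi}(z,a^*)\le f(\nu)-f(\nu').$$

On the other hand, $\nu$ and $\nu'$ agree up to layer $k(z)$, and $G^\nu=G^{\hat\pi}$ after that layer. By (2), and by (10) with $Y$ the set of later states, $f(\nu)-f(\nu')\le2\kappa|X|\eta$. Together with (9), this proves (12).

Finally, let $\nu=\nu_{x,a}$ be any test of this round. In the expansion (2) of $f(\nu)-f(\hat\pi)$, only layers up to $k(x)$ contribute, and on those layers $q^\nu=q^u$. By (9) and (12),
$$f(\nu)-f(\hat\pi)\le|X|(\gamma^*+2\eta)\le6\kappa|X|^2\eta.$$
Combining this with (11),
$$h(\nu)-\min f\le\eta+6\kappa|X|^2\eta+2\kappa|X|\eta\le K\eta.$$
Choosing a test for which $|f(\nu)-h(\nu)|=\eta$ proves the lemma. ∎
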